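# A Converse to the Resolvability Bound: One Prior for All Noise Levels in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—The index of resolvability bounds the risk of an exponentially weighted mixture. For estimation of a Gaussian mean under squared-error loss, we prove a converse for a localized form of this index. Let an arbitrary estimator be given at each noise variance 1, 1/2, 1/4, …. We construct one prior whose local resolvability, at every mean and at a variance 32 times smaller than any of these, is at most a universal multiple of the given estimator's risk plus the variance. This characterizes the attainable risk bounds that are monotone in the noise level and no smaller than the noise variance, up to constant factors in the risk and the noise level. Such a bound is attainable if and only if it satisfies a Kraft-type inequality, and it is then attained by a mixture with a single prior. No convexity, symmetry, or entropy condition is assumed. In the infinite sequence model, an ordinary posterior distribution and a two-part code are universal in the same sense. On compact subsets of that model there is also an exact form: the posterior mean of one prior matches any given family of estimators to within $11/N$, on average over sample sizes from $N$ to $2N$, for every $N=1,2,4,\ldots$.**

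***Index Terms*—Adaptation, Bayes mixtures, complete class, doubling measure, exponential weights, Kraft inequality, oracle inequalities, resolvability.**

## I. Introduction

Adaptive estimators are often built from a list of candidate fits and a set of code lengths. The fits are mixed with weights that reward accuracy and short description, and the risk is bounded by the best tradeoff between approximation error and code length. This tradeoff is the index of resolvability [1]. Leung and Barron [2] proved such a bound, with leading constant one, for mixtures of least-squares regressions. They then chose lists and codes suited to sparse vectors and to ellipsoids.

Each new problem calls for a new list and a new code, and the upper bound does not say whether good ones exist. Some other procedure might have a risk function that no code explains. The question is harder if the code must be fixed before the sample size is known, as a prior distribution ordinarily is.

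We show that, up to constants, a good prior always exists, provided Kraft's inequality is imposed locally. The prior is built from the competing procedure itself. One repeatedly simulates data from the current parameter, at a random noise level, and re-estimates the parameter. The equilibrium law of a suitably damped version of this process serves at all noise levels at once.

### A. Overview

Let $H$ be $\mathbb R^n$ or $\ell^2$. We observe $Y_i=\mu_i+\sigma Z_i$, where $\mu\in H$, the $Z_i$ are independent standard normal, and $\sigma$ is known. The law of $Y$ is $P_{\mu,\sigma}$, and $\sigma^{-2}$ plays the role of the sample size. An estimator is a measurable $H$-valued function of $Y$, and its risk is $\mathbb E\|\hat\mu-\mu\|^2$.

For a measure $\pi$ on $H$ and $\beta>0$, form the mixture

$$\hat\mu=\int f\,w(df),\qquad w(df)\propto\exp\Big[\beta\,\frac{2Y\cdot f-\|f\|^2}{2\sigma^2}\Big]\pi(df).\tag{1}$$

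In $\ell^2$, the product $Y\cdot f$ is an almost surely convergent series. We write $R_\pi(\mu,\sigma)$ for the risk when $\beta=1/2$, the value used for the main bounds of [2]. The choice $\beta=1$ gives the ordinary posterior mean. A *prior* always means a probability measure.

Put

$$G(\mu,v)=\int e^{-\|f-\mu\|^2/v}\,\pi(df).$$

For a prior, the index of resolvability is

$$\min_q\Big\{\int\|f-\mu\|^2q(df)+4\sigma^2D(q\|\pi)\Big\}=-4\sigma^2\log G(\mu,4\sigma^2),\tag{2}$$

where $q$ ranges over probability measures and $D$ is information divergence.

This index admits no converse. On the real line, $\int G(\mu,4\sigma^2)\,d\mu=2\sqrt\pi\,\sigma$. By Jensen's inequality the average of (2) over $[0,1]$ is therefore at least of order $\sigma^2\log(1/\sigma)$, whereas $Y$ has risk $\sigma^2$. The loss comes from charging for prior mass far from $\mu$. We use instead the *local resolvability*

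$$\mathrm{loc}_\pi(\mu,\sigma)=4\sigma^2\log\frac{G(\mu,16\sigma^2)}{G(\mu,4\sigma^2)}.\tag{3}$$

It is the index (2) after $\pi$ has been rescaled to have unit mass in a Gaussian window around $\mu$. Section II shows that $R_\pi\le2\,\mathrm{loc}_\pi$.

Our main result is the reverse direction. Throughout, let

$$\tau_j^2=2^{-j}.$$

For each $j\ge0$, let $\hat\mu_j$ be any estimator, and let $r_j(\mu)\in[0,\infty]$ be its risk at noise level $\tau_j$. We construct a prior $\pi$ such that, for all $\mu$, all $j$, and all $\sigma$ with $\delta=\sigma^2/\tau_j^2\le1/32$,

$$\mathrm{loc}_\pi(\mu,\sigma)\le(1+7\delta)\,r_j(\mu)+14\sigma^2\log(1/\delta),\tag{4}$$

$$R_\pi(\mu,\sigma)\le(1+46\delta)\,r_j(\mu)+28\sigma^2\log(1/\delta).\tag{5}$$

The prior depends on the sequence $(\hat\mu_j)$ but not on $\mu$ or $\sigma$. The constants do not depend on the dimension. For fixed $\delta$ the remainder is of order $\sigma^2$, with no factor $\log(1/\sigma)$ or $\log\log(1/\sigma)$.

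Section IV turns (4) into a characterization of attainable risk bounds, and shows that some change in the noise level is unavoidable. Section V treats ordinary posteriors and selection in $\ell^2$, and gives the exact averaged form on compact sets. Section VI applies the results to linear models and to star-shaped sets. These are existence results, and we make no claim about computation.

### B. Background

The bound of [2] was extended to general priors by Dalalyan and Tsybakov [3]. Later work treats affine estimators [4], random design [5], and more general complexity measures [6]. Optimality in this literature usually refers to the worst list of a given size. Our comparison is with an arbitrary estimator at each individual mean.

Localization of the prior is due to Catoni [7] and Zhang [8], and is closely related to the prior mass ratio condition of Ghosal, Ghosh, and van der Vaart [9]. These are sufficient conditions for small risk. Theorem 1 combines localization with the argument of [2], and we claim little novelty for it.

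Nets with controlled local growth go back to Le Cam [10] and Birgé [11]. Entropy determines minimax rates under regularity conditions [12], and for bounded convex and star-shaped sets in the Gaussian model [13], [14]. At one noise level, the packing criterion in Theorem 6 is a variable-radius version of these arguments. The new content of that theorem is the passage to a single measure for all noise levels.

Complete class theorems, such as Brown's [15], supply a generalized prior that depends on the noise level. Priors attaining optimal rates have been built for particular smoothness classes [16], [17]. The closest general result we know is Ryabko's [18]: a Bayes mixture can match the cumulative logarithmic loss of any predictor up to a term logarithmic in the horizon. A comparison of cumulative losses does not give a comparison at the current sample size. The switch distribution [19] addresses this difficulty by going outside the class of mixtures over the parameter.

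Inequality (4) is a pointwise doubling condition. It is analogous to the theorem of Vol'berg and Konyagin [20] that every compact doubling space carries a doubling measure. Here the doubling exponent varies with location and scale and may be unbounded, and we do not use their theorem. Markov chains that alternate simulation and inference appear, for other purposes, in [21] and [22].

## II. Risk Assessment by Local Resolvability

*Theorem 1:* Let $v>8\sigma^2$, and let $\pi$ be a measure with $0<G(\mu,v)<\infty$. Then the mixture with $\beta=1/2$ is almost surely well defined, and

$$R_\pi(\mu,\sigma)\le\frac{4\sigma^2}{1-8\sigma^2/v}\,\log\frac{G(\mu,v)}{G(\mu,4\sigma^2)}.\tag{6}$$

In particular, $R_\pi\le2\,\mathrm{loc}_\pi$.

*Proof:* Rescale so that $\sigma=1$, and write $u=f-\mu$. Let $\pi^v$ be the probability measure proportional to $e^{-\|u\|^2/v}\pi$. Suppose first that $\pi$ has finite support, so that the problem is finite-dimensional. Put

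$$r=R_\pi(\mu,1),\qquad V=\mathbb E\int\|f-\hat\mu\|^2dw,\qquad S=\mathbb E\int\|u\|^2dw=r+V,$$

and let $\bar D=\mathbb E\,D(w\|\pi^v)\ge0$.

The divergence of $\hat\mu$ as a function of $Y$ is $\frac12\int\|f-\hat\mu\|^2dw$. As in [2], Stein's identity gives

$$\mathbb E\int Z\cdot u\,dw=V/2,\qquad\text{so that}\qquad \mathbb E\int(\|u\|^2-2Z\cdot u)\,dw=r.$$

The weights $w$ minimize $\int(\|u\|^2-2Z\cdot u)\,dq+4D(q\|\pi)$ over probability measures $q$. Comparing with the nonrandom $q\propto e^{-\|u\|^2/4}\pi$ yields

$$r+4\,\mathbb ED(w\|\pi)\le-4\log G(\mu,4).$$

In terms of $\bar D$, this reads

$$r+4\bar D\le4\log\frac{G(\mu,v)}{G(\mu,4)}+\frac{4S}{v}.\tag{7}$$

The variational formula for divergence also gives

$$\int\Big(\frac{Z\cdot u}2-\frac{\|u\|^2}8\Big)dw\le D(w\|\pi^v)+\log\int e^{Z\cdot u/2-\|u\|^2/8}\,d\pi^v.$$

The last term has nonpositive expectation. Hence $V/4-S/8\le\bar D$, that is, $S\le2(r+4\bar D)$. Substituting in (7), solving for $r+4\bar D$, and dropping $\bar D$ proves (6).

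For general $\pi$, the integral $\int(1+\|u\|)e^{Z\cdot u/2-\|u\|^2/4}d\pi$ has finite expectation because $v>8$. So the mixture is well defined. Draw $f_1,f_2,\ldots$ independently from $\pi^v$, and let

$$\pi_k=\frac1k\sum_{i\le k}e^{\|f_i-\mu\|^2/v}\,\delta_{f_i}.$$

By the strong law and Fubini's theorem, for almost every sequence of draws the mixtures for $\pi_k$ converge almost surely to the mixture for $\pi$. The right sides of (6) converge as well. Fatou's lemma completes the proof. □

## III. A Prior for All Noise Levels

We use repeatedly the change-of-measure inequality

$$P_{g,\tau}(A)^2\le P_{f,\tau}(A)\,e^{\|f-g\|^2/\tau^2}.\tag{8}$$

It is the Cauchy–Schwarz inequality applied to the likelihood ratio, as in [23].

### A. The Re-Estimation Process

Let $F\subseteq H$ be a closed set containing all values of all the $\hat\mu_j$, and fix $f_0\in F$. For $j\ge0$, define the sub-probability kernel

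$$K_j(f,B)=\mathbb E_{f,\tau_j}\Big[\mathbb 1_{\{\hat\mu_j\in B\}}\,e^{-\|\hat\mu_j-f\|^2/(2\tau_j^2)}\Big].$$

A move at level $j$ simulates data with mean $f$ and noise level $\tau_j$, proposes the resulting estimate, and accepts it with the exponential probability shown. Level $-1$ is a restart, with $K_{-1}(f,\cdot)=\delta_{f_0}$.

Moves at level $j\ge-1$ are attempted at rate

$$\lambda_j=\tau_j^{-1/2}.$$

Thus $\lambda_j$ increases geometrically while $\lambda_j\tau_j$ decreases geometrically. On the time scale $1/\lambda_j$, coarser moves are few and finer moves cover a distance of order $\tau_j$. Mass delivered by level $j$ therefore stays near where it lands for a time of that order.

For a bounded Lipschitz function $\phi$, put

$$A_j\phi(f)=\int[\phi(g)-\phi(f)]\,K_j(f,dg).$$

Since $xe^{-x^2/(2\tau^2)}\le\tau$, we have

$$|A_j\phi|\le\tau_j\,\mathrm{Lip}(\phi),\qquad j\ge0.\tag{9}$$

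So the series $\sum_j\lambda_jA_j\phi$ converges uniformly.

*Lemma 2:* There is a prior $\pi$ on $F$ such that, for every bounded Lipschitz $\phi$,

$$\sum_{j\ge-1}\lambda_j\int A_j\phi\,d\pi=0.\tag{10}$$

The proof is a tightness argument, given in the Appendix.

### B. A Local Kraft Inequality

Let $B(\mu,\rho)$ denote the closed ball with center $\mu$ and radius $\rho$.

*Lemma 3:* Let $\pi$ satisfy (10). Let $\mu\in H$, $j\ge0$, $\rho\ge0$, and $0<h\le\tau_j$. Suppose that $p=P_{\mu,\tau_j}(\|\hat\mu_j-\mu\|\le\rho)$ is positive. Then

$$G(\mu,\tau_j^2/2)\le13\,(\tau_j/h)^{1/2}\,p^{-2}\,e^{\rho^2/\tau_j^2}\;\pi\big(B(\mu,\rho+h)\big).\tag{11}$$

*Proof:* Write $B=B(\mu,\rho)$ and $B'=B(\mu,\rho+h)$, and take

$$\phi(f)=\big(1-\mathrm{dist}(f,B)/h\big)_+.$$

Outside $B'$ we have $\phi=0$, so every $A_i\phi$ is nonnegative there. Together with $0\le\phi\le1$ and (9), this gives

$$A_i\phi\ge-\min\{1,\tau_i/h\}\,\mathbb 1_{B'},\qquad i\ge-1.$$

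For $i=j$ the minimum equals one, and we keep the incoming mass as well:

$$A_j\phi(f)\ge K_j(f,B)-\mathbb 1_{B'}(f).$$

Substitution in (10) yields

$$\lambda_j\int K_j(f,B)\,\pi(df)\le\pi(B')\sum_{i\ge-1}\tau_i^{-1/2}\min\{1,\tau_i/h\}.$$

Split the sum according to whether $\tau_i\ge h$. Each part is a geometric series bounded by $h^{-1/2}/(1-2^{-1/4})$, so the total is at most $13h^{-1/2}$. Therefore

$$\int K_j(f,B)\,\pi(df)\le13\,(\tau_j/h)^{1/2}\,\pi(B').\tag{12}$$

It remains to bound the left side from below. By (8), a proposal made from $f$ lands in $B$ with probability at least $p^2e^{-\|f-\mu\|^2/\tau_j^2}$. For $g\in B$ we have $\|g-f\|^2/2\le\rho^2+\|f-\mu\|^2$. Hence

$$K_j(f,B)\ge p^2\,e^{-\rho^2/\tau_j^2}\,e^{-2\|f-\mu\|^2/\tau_j^2}.$$

Integrating and using (12) proves (11). □

### C. The Converse

*Theorem 4:* Let $\hat\mu_0,\hat\mu_1,\ldots$ be arbitrary estimators with values in a closed set $F\subseteq H$. There is a prior $\pi$ on $F$ such that (4) and (5) hold for every $\mu\in H$, every $j\ge0$, and every $\sigma>0$ with $\delta=\sigma^2/\tau_j^2\le1/32$.

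*Proof:* Take $\pi$ from Lemma 2, and assume $r=r_j(\mu)$ is finite. In Lemma 3 choose

$$\rho^2=(1+\delta)r,\qquad h=\delta\tau_j.$$

Markov's inequality gives $p\ge\delta/(1+\delta)$. Also,

$$\pi\big(B(\mu,\rho+h)\big)\le e^{(\rho+h)^2/(4\sigma^2)}G(\mu,4\sigma^2),\qquad(\rho+h)^2\le(1+\delta)(\rho^2+\sigma^2).$$

So (11) implies

$$4\sigma^2\log\frac{G(\mu,\tau_j^2/2)}{G(\mu,4\sigma^2)}\le(1+5\delta)\rho^2+\sigma^2\Big[1+\delta+4\log13+8\log(1+\delta)+10\log\frac1\delta\Big].$$

The first four terms in the bracket sum to less than $12$, and $12\le4\log(1/\delta)$. Moreover $(1+5\delta)(1+\delta)\le1+7\delta$. Thus

$$4\sigma^2\log\frac{G(\mu,\tau_j^2/2)}{G(\mu,4\sigma^2)}\le(1+7\delta)r+14\sigma^2\log(1/\delta).\tag{13}$$

Since $G(\mu,v)$ increases with $v$ and $16\sigma^2\le\tau_j^2/2$, this proves (4).

For (5), apply Theorem 1 with $v=\tau_j^2/2$. It multiplies (13) by $(1-16\delta)^{-1}\le2$, and $(1+7\delta)/(1-16\delta)\le1+46\delta$. □

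*Remark:* A remainder of order $\sigma^2$ is needed. Take $\hat\mu_j\equiv0$ and $\hat\mu_{j+1}\equiv x$, where $\|x\|^2=\sigma^2=\tau_{j+1}^2/32$. Then $r_j(0)=r_{j+1}(x)=0$. Yet at level $\sigma$ every estimator has risk at least a constant times $\sigma^2$ at one of these two points.

## IV. Characterization of Attainable Risk Bounds

### A. Equivalent Conditions

*Lemma 5:* Let $\rho:H\to(0,\infty]$ be bounded away from zero. Call a set $\mathcal N$ a *$\rho$-packing* if the balls $B(x,\rho(x))$, $x\in\mathcal N$, have finite radii and are disjoint.

(a) Some $\rho$-packing satisfies $\mathrm{dist}(\mu,\mathcal N)\le3\rho(\mu)$ whenever $\rho(\mu)<\infty$.

(b) If an estimator at level $\tau$ has risk at most $\rho^2/2$ everywhere, then every $\rho$-packing satisfies

$$\sum_{x\in\mathcal N}e^{-\|x-y\|^2/\tau^2}\le4\qquad\text{for all }y\in H.\tag{14}$$

*Proof:* (a) Group the points according to the interval $[2^k,2^{k+1})$ containing their radius. Go through the groups in increasing order, each time extending the packing to a maximal one. Every ball $B(\mu,\rho(\mu))$ of finite radius then meets a chosen ball of radius at most $2\rho(\mu)$.

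(b) The events $\{\hat\mu\in B(x,\rho(x))\}$ are disjoint. Each has probability at least $1/2$ under its own $P_{x,\tau}$. By (8), its probability under $P_{y,\tau}$ is at least $\frac14e^{-\|x-y\|^2/\tau^2}$. Sum over $x$. □

A *target* is a function $r(\mu,\sigma)\in[\sigma^2,\infty]$, defined for $\mu\in H$ and $0<\sigma\le1$, that is nondecreasing in $\sigma$. Nothing is assumed about its dependence on $\mu$. A restriction on the parameter is expressed by setting $r=\infty$ elsewhere. Write $a\preceq r$ if, for some $C\ge1$,

$$a(\mu,\sigma)\le C\,r(\mu,C\sigma)\qquad\text{for all }\mu\in H,\ 0<\sigma\le1/C.$$

*Theorem 6:* For every target $r$, the following are equivalent.

(a) There are estimators, one for each noise level, whose risk is $\preceq r$.

(b) There is one prior $\pi$ with $\mathrm{loc}_\pi\preceq r$.

(c) There is one prior $\pi$ with $R_\pi\preceq r$.

(d) For some $C\ge1$ and every $\tau\le1/C$, inequality (14) holds for all $\rho$-packings with $\rho(x)^2=Cr(x,C\tau)$.

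If one condition holds with constant $C$, the others hold with a universal multiple of $C$.

*Proof:* Assume (a), and apply Theorem 4 to the given estimators at the levels $\tau_j$. For $\sigma\le1/(8C)$, choose $j$ with

$$32\sigma^2\le\tau_j^2<64\sigma^2.\tag{15}$$

Then (4) gives

$$\mathrm{loc}_\pi(\mu,\sigma)\le2C\,r(\mu,8C\sigma)+59\sigma^2\le(2C+1)\,r(\mu,8C\sigma),$$

which is (b). Theorem 1 shows that (b) implies (c), and (c) plainly implies (a). By Lemma 5(b), condition (a) implies (d) with constant $2C$.

Finally, assume (d) and fix $\tau\le1/C$. We may suppose that $r(\cdot,C\tau)$ is finite somewhere. Let $\pi$ be counting measure on a packing from Lemma 5(a). Then $G(\mu,\tau^2)\le4$. At noise level $\tau/4$, Theorem 1 gives

$$R_\pi(\mu,\tau/4)\le2\,\mathrm{dist}(\mu,\mathcal N)^2+\tfrac12\tau^2\log4\le19C\,r(\mu,C\tau).$$

This is (a). □

Condition (d) mentions neither estimators nor priors, so it reduces attainability to geometry. If the target satisfies $r(\mu,2\sigma)\le Lr(\mu,\sigma)$ for some constant $L$, as polynomial rates do, the change of noise level can be absorbed into the multiplicative constant.

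### B. The Change of Noise Level Is Needed

*Proposition 7:* For every $C>0$ there is an estimator on some $\mathbb R^n$, with risk $r(\mu)$ at $\sigma=1$, such that no prior satisfies $\mathrm{loc}_\pi(\mu,1)\le C(r(\mu)+1)$ for all $\mu$.

*Proof:* Let $k=\log n$, and let $x_1,\ldots,x_n$ be the coordinate vectors multiplied by $\sqrt{3k}$. Estimate $\mu$ by the $x_i$ nearest to $Y$. At $\mu=x_i$, an error requires $Z_i\le-0.2\sqrt k$ or $Z_l\ge(\sqrt3-0.2)\sqrt k$ for some $l\ne i$. So for large $n$,

$$r(x_i)\le6k\,(e^{-0.02k}+e^{-0.17k})\le1.$$

Put $s_v(f)=\sum_ie^{-\|f-x_i\|^2/v}$. A prior with the stated property would satisfy

$$\int s_{16}\,d\pi\le e^{C/2}\int s_4\,d\pi.\tag{16}$$

Fix $b$ with $e^{-3b^2/16}\le e^{-C/2}/4$. The points $x_i$ farther than $b$ from $f$ contribute at most $e^{-C/2}s_{16}(f)/4$ to $s_4(f)$. For large $n$, at most one $x_i$ lies within $b$ of $f$. If there is one, it contributes at most $1$, while

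$$s_{16}(f)\ge e^{\,k-(\sqrt{6k}+b)^2/16}\ge4e^{C/2}.$$

Thus $s_4\le e^{-C/2}s_{16}/2$ everywhere, contradicting (16). □

## V. Bayes Mixtures and Selection

Theorem 4 uses $\beta=1/2$. In $\ell^2$ we can also treat $\beta=1$. We displace the prior mass meant for level $j$ by a distance of order $\tau_j$, in directions chosen so that more precise data discount it. The resulting priors need not lie in a prescribed set.

### A. A Pointwise Bound

*Theorem 8:* Let $H=\ell^2$, and let $\hat\mu_0,\hat\mu_1,\ldots$ be arbitrary estimators. There is a discrete prior, with masses $\pi_m$ at points $f_m$, whose ordinary posterior weights satisfy

$$\mathbb E\sum_mw_m\|f_m-\mu\|^2\le2049\,\big(r_j(\mu)+\tau_j^2\big)$$

for all $\mu\in\ell^2$, all $j\ge0$, and all $\sigma^2\le\tau_j^2/32$. The same bound holds for the risk of the posterior mean, and for the risk of the two-part code estimator $f_{\hat m}$, where $\hat m$ minimizes

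$$\|f_m\|^2-2Y\cdot f_m+2\sigma^2\log(1/\pi_m).$$

*Proof:* Apply Lemma 5 with $\rho_j^2=2(r_j+\tau_j^2)$ to obtain packings $\mathcal N_j$. By (14), each has finitely many points in any ball. The indices will be the pairs $m=(j,x)$ with $x\in\mathcal N_j$. If there are no such pairs, all the risks $r_j$ are infinite and there is nothing to prove.

*The points.* Fix $m=(j,x)$. Choose orthonormal vectors $e_{j+1},e_{j+2},\ldots$ so that $e_i$ is orthogonal to $y-x$ for every $y\in\mathcal N_i\cap B(x,3\tau_j)$. Set

$$f_m=x+\sum_{i>j}\sqrt{i-j}\;\tau_i\,e_i.$$

Then $\|f_m-x\|^2=2\tau_j^2$, and

$$\mathrm{dist}(f_m,\mathcal N_i)^2\ge(i-j)\tau_i^2,\qquad i>j.\tag{17}$$

For $y\in\mathcal N_i$ inside $B(x,3\tau_j)$, this follows from the $e_i$ coordinate of $f_m-y$. Outside that ball, $\|f_m-y\|\ge(3-\sqrt2)\tau_j$, which is larger than required.

*The masses.* For $m=(i,x)$ and any index $m'$, let

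$$T(m,m')=e^{-2\|f_{m'}-x\|^2/\tau_i^2}.$$

If $m'$ has level $j$, then (14) and (17) give

$$\sum_{m=(i,x)}2^i\,T(m,m')\le4\sum_{i\le j}2^i+4\sum_{i>j}2^ie^{-(i-j)}\le20\cdot2^j.$$

So $T$ has operator norm at most $20$ for the norm $\sum_{m=(i,x)}2^i|\omega_m|$. Take a strictly positive $\omega^0$ of finite norm, and put $\omega=\sum_{k\ge0}(T/40)^k\omega^0$. This series device is familiar from the theory of weights [24]. The sequence $\omega$ is positive and summable, and

$$\sum_{m'}T(m,m')\,\omega_{m'}\le40\,\omega_m.\tag{18}$$

Let $\pi_m$ be proportional to $\omega_m^2$.

*The risk.* Fix $\mu$ and $j$ with $\rho=\rho_j(\mu)<\infty$, and write $\tau=\tau_j$. Choose $m=(j,x)$ with $\|x-\mu\|\le3\rho$. Then $\|f_m-\mu\|\le4\rho$.

Let $L_{m'}$ be the likelihood ratio of $f_{m'}$ to $\mu$. The sum $\sum\pi_{m'}L_{m'}$ is almost surely finite, so $\hat m$ exists. Both $w_{m'}$ and $\mathbb 1_{\{\hat m=m'\}}$ are at most

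$$\min\Big\{1,\frac{\pi_{m'}L_{m'}}{\pi_mL_m}\Big\}\le\frac{\omega_{m'}}{\omega_m}\Big(\frac{L_{m'}}{L_m}\Big)^{1/2}.$$

Suppose $d=\|f_{m'}-\mu\|\ge32\rho$. Then $f_m$ and $x$ both lie within $d/8$ of $\mu$, and

$$\mathbb E\Big(\frac{L_{m'}}{L_m}\Big)^{1/2}=\exp\Big[\frac{\|f_{m'}-f_m\|^2}{8\sigma^2}-\frac{d^2-\|f_m-\mu\|^2}{4\sigma^2}\Big]\le\exp\Big[-\frac{45d^2}{512\sigma^2}\Big].$$

We have $\sigma^2\le\tau^2/32$ and $T(m,m')\ge e^{-81d^2/(32\tau^2)}$. So the last bound is at most $T(m,m')\,e^{-d^2/(4\tau^2)}$.

Since $d^2\ge2048\tau^2$, we also have $d^2e^{-d^2/(4\tau^2)}\le\tau^2/40$. By (18), all such indices together contribute at most $\tau^2$ to the expected loss. The remaining indices contribute at most $(32\rho)^2=2048(r_j(\mu)+\tau^2)$. The claim for the posterior mean follows by convexity. □

### B. An Exact Bound on Average

On a compact set, averaging over an octave of sample sizes removes both the multiplicative constant and the change of noise level. In this subsection we index by the sample size $t=\sigma^{-2}$, and put $t_j=2^j$. Let $R^{\mathrm B}_\pi(\mu,t)$ be the risk of the ordinary posterior mean.

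*Theorem 9:* Let $\Theta\subset H$ be compact and nonempty. Let $(\hat\mu_t)_{t\ge1}$ be estimators, jointly measurable in $(t,Y)$, with risks $R(\mu,t)$.

(a) If $H=\ell^2$, there is a compactly supported prior $\pi$ such that

$$\int_{t_j}^{t_{j+1}}\big[R^{\mathrm B}_\pi(\mu,t)-R(\mu,t)\big]\,dt\le11\qquad\text{for all }\mu\in\Theta,\ j\ge0.\tag{19}$$

(b) For either choice of $H$, there is a prior on $\Theta$ itself for which (19) holds with $2\log[(j+1)(j+2)]$ in place of $11$.

*Proof:* Let $Q_{\pi,t}$ be the marginal law of $Y$ under a compactly supported prior $\pi$. We use the identity

$$D(P_{\mu,t^{-1/2}}\|Q_{\pi,t})=\frac12\int_0^tR^{\mathrm B}_\pi(\mu,s)\,ds,\tag{20}$$

for which see [25]. To verify it here, let $X_t=t\mu+W_t$, where $W$ has independent Brownian coordinates. Let $M_t=\int e^{X_t\cdot f-t\|f\|^2/2}d\pi$, and let $b_t$ be the posterior mean, which is bounded. Itô's formula gives

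$$d\log M_t=b_t\cdot dX_t-\tfrac12\|b_t\|^2dt.$$

The left side of (20) equals $t\|\mu\|^2/2-\mathbb E\log M_t$, and the identity follows.

Projecting onto the closed convex hull of $\Theta$ does not increase the loss on $\Theta$. So we may assume that the estimators are uniformly bounded.

*A fixed point.* Consider (a). By compactness, there are unit vectors $e_j$ such that $\{e_j\cdot\mu:\mu\in\Theta\}$ has diameter at most $\tau_j/10$. Put $u_j=1.1\,\tau_je_j$ and $a_j=2^{-j-1}$. For a sequence $\nu=(\nu_j)$ of priors on $\Theta$, let $\nu_j'$ be $\nu_j$ translated by $u_j$, and set

$$\pi_\nu=\sum_{j\ge0}a_j\nu_j'.$$

All these priors are supported in one compact set. Let $\Delta_j(\mu,\nu)$ be the left side of (19) with $\pi=\pi_\nu$.

Each $\Delta_j$ is jointly continuous when the sequences $\nu$ carry the product of the weak topologies. Indeed, the map from $f$ to its likelihood ratio against mean zero is continuous into $L^1$. Weak convergence of priors on a compact set therefore gives $L^1$ convergence of the numerator and denominator of the posterior mean. Their ratio is bounded and converges in probability. The law of $Y$ is continuous in $\mu$ in total variation, and bounded convergence handles the integral over $t$.

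Assign to $\nu$ the set of all sequences whose $j$th member is supported on the maximizers of $\Delta_j(\cdot,\nu)$, for every $j$. This correspondence has nonempty convex values and a closed graph. It acts on a nonempty compact convex subset of a locally convex Hausdorff space. By Glicksberg's theorem [26], every such correspondence has a fixed point.

Fix such a point $\nu$, and write $\pi=\pi_\nu$. Then

$$\max_{\mu\in\Theta}\Delta_j(\mu,\nu)=\int\Delta_j(\mu,\nu)\,\nu_j(d\mu).$$

Under $\nu_j$, the average risk of $\hat\mu_t$ is at least that of the posterior mean for $\nu_j$. Apply (20) to $\pi$ and to $\nu_j$, subtract, and average over $\nu_j$. This gives

$$\max_{\mu\in\Theta}\Delta_j(\mu,\nu)\le2\big[D_j(t_{j+1})-D_j(t_j)\big],\qquad D_j(t)=D(Q_{\nu_j,t}\|Q_{\pi,t}).\tag{21}$$

*The two divergences.* Since $\pi\ge a_j\nu_j'$ and divergence is jointly convex,

$$D_j(t_{j+1})\le\log\frac1{a_j}+\frac{t_{j+1}\|u_j\|^2}2=\log\frac1{a_j}+1.21.$$

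For the lower bound, note that the supports of $\nu_j$ and $\nu_i'$ are separated by at least $\tau_i$ in direction $e_i$. For any laws $P,Q$ and any positive function $\psi$, the affinity $\int\sqrt{dP\,dQ}$ is at most $(\mathbb E_P\psi\;\mathbb E_Q\psi^{-1})^{1/2}$. Taking $\psi=\exp(t_j\tau_i\,Y\cdot e_i/2)$ bounds the affinity of $Q_{\nu_j,t_j}$ and $Q_{\nu_i',t_j}$ by $e^{-t_j\tau_i^2/8}$.

Divergence is at least $-2$ times the logarithm of the affinity, and the square root is subadditive. Hence

$$D_j(t_j)\ge-2\log\sum_i\sqrt{a_i}\,e^{-2^{j-i}/8}\ge\log\frac1{a_j}-2\log\sum_{k\in\mathbb Z}2^{k/2}e^{-2^k/8}.$$

In the last sum, the terms with $k\le0$ total less than $3.5$, and the others total less than $4.1$. So (21) is at most $2(1.21+2\log8)<11$.

For (b), repeat the fixed-point argument with $u_j=0$ and $a_j=1/[(j+1)(j+2)]$. In (21), use $D_j(t_{j+1})\le\log(1/a_j)$ and $D_j(t_j)\ge0$. □

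Dividing (19) by $t_j$ gives the bound $11/N$ stated in the abstract. For estimators whose risk is of larger order than $1/N$, one prior therefore matches even their sharp asymptotic constants on $\Theta$, in this averaged sense.

## VI. Two Applications

### A. Linear Models

Consider finitely many subspaces $m$ of $\mathbb R^n$, with dimensions $d_m$ and complexities satisfying $\sum_me^{-C_m}\le1$. Let $\mu^m$ be the projection of $\mu$ on $m$. At noise level $\tau$, the mixture in [2, Cor. 6] has risk at most

$$\min_m\big\{\|\mu^m-\mu\|^2+\tau^2(d_m+4C_m)\big\}.$$

It corresponds to improper uniform priors whose relative heights change with $\tau$. Applying (5) to these mixtures, with $j$ chosen as in (15), removes that dependence.

*Corollary 10:* There is one proper prior on $\mathbb R^n$ such that, for all $\mu$ and all $\sigma\le1/8$,

$$R_\pi(\mu,\sigma)\le3\min_m\big\{\|\mu^m-\mu\|^2+64\sigma^2(d_m+4C_m)\big\}+117\sigma^2.$$

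The dimension is not multiplied by $\log(1/\sigma)$, as it is in the index (2) for a fixed smooth density on each model.

### B. Star-Shaped Sets

*Corollary 11:* Let $\Theta\subset H$ be closed, bounded, and star-shaped, with minimax risk $R^*(\sigma)$. There is one prior on $\Theta$ such that

$$\sup_{\mu\in\Theta}R_\pi(\mu,\sigma)\le C\,R^*(\sigma)\qquad\text{for all }\sigma>0,$$

where $C$ is universal.

*Proof:* A singleton is trivial, so rescale $\Theta$ to have diameter one. It then contains a segment of length $1/3$, and the two-point bound gives $R^*(\sigma)\ge c\min\{\sigma^2,1\}$ for a universal $c>0$. Shrinking $\Theta$ toward its center shows that $R^*(a\sigma)\le a^2R^*(\sigma)$ for $a\ge1$.

At level $\tau_j$, take an estimator $\hat\mu$ with maximal risk at most $2R^*(\tau_j)$. Replace it by the first point of a fixed dense sequence in $\Theta$ lying within $\mathrm{dist}(\hat\mu,\Theta)+\tau_j$ of it. The new estimator has maximal risk at most $16R^*(\tau_j)+2\tau_j^2$.

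Apply Theorem 4 with $F=\Theta$. For $\sigma\le1/8$, the claim follows from (5) and (15). For larger $\sigma$, the mixture lies in the closed convex hull of $\Theta$, so its loss is at most one, while $R^*(\sigma)\ge c/64$. □

## Appendix

*Proof of Lemma 2:* The map $f\mapsto P_{f,\tau_j}$ is continuous in total variation. Hence each $K_j$ is a measurable kernel, and each $A_j\phi$ is bounded and continuous.

Fix $J$. Start a process $X$ at $f_0$, and attempt moves at levels $0,\ldots,J$ at the times of independent Poisson processes with rates $\lambda_0,\ldots,\lambda_J$. Let $\zeta$ be an independent exponential time with rate $\lambda_{-1}$. Let $\pi^J$ be the law of $X_\zeta$, which is supported on $F$. Dynkin's formula gives

$$\int\phi\,d\pi^J-\phi(f_0)=\frac1{\lambda_{-1}}\sum_{j=0}^J\lambda_j\int A_j\phi\,d\pi^J.$$

Equivalently,

$$\sum_{j=-1}^J\lambda_j\int A_j\phi\,d\pi^J=0.\tag{22}$$

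We show that the family $(\pi^J)$ is tight. An attempt at level $j\ge0$ moves the process an expected distance of at most $\tau_j$. So the expected total length of the moves made before $\zeta$ at levels above $k$ is at most

$$\ell_k=\lambda_{-1}^{-1}\sum_{j>k}\lambda_j\tau_j,\qquad k\ge-1.$$

These numbers are finite, do not depend on $J$, and tend to zero.

Given $\eta>0$, put $R=\ell_{-1}/\eta$, and choose $k$ with $\ell_k\le\eta^2$. Outside an event of probability at most $2\eta$, the path stays in $B(f_0,R)$ until time $\zeta$, and its moves at levels above $k$ have total length at most $\eta$.

For $0\le j\le k$, $f\in B(f_0,R)$, and any compact set $E$, inequality (8) gives

$$P_{f,\tau_j}(\hat\mu_j\notin E)\le e^{R^2/(2\tau_j^2)}\,P_{f_0,\tau_j}(\hat\mu_j\notin E)^{1/2}.$$

The right side involves only finitely many laws on $H$, each of which is tight. The expected number of attempts at levels up to $k$ is bounded independently of $J$. We can therefore choose a compact set $E\ni f_0$, not depending on $J$, such that with probability at least $1-\eta$ every proposal made before $\zeta$ from $B(f_0,R)$ at these levels lies in $E$.

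Outside the three exceptional events, the last accepted move at a level up to $k$ ends in $E$. If there is no such move, the starting point serves instead. All later moves have total length at most $\eta$. Thus

$$\pi^J\{f:\mathrm{dist}(f,E)\le\eta\}\ge1-3\eta\qquad\text{for all }J.$$

Since $H$ is complete and separable and $\eta$ is arbitrary, the family is tight.

By Prokhorov's theorem, a subsequence converges weakly to a prior $\pi$, which is supported on the closed set $F$. By (9), the sums in (22) converge uniformly to a bounded continuous function. Passing to the limit proves (10). □
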